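\documentclass[leqno]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title[Universal acoustic lenses]{Universal acoustic lenses for nonlinear ultrasound in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which pressure fields an acoustic lens can create in a focal region. The pressure solves Westervelt's equation with piecewise constant coefficients and a periodic source, in the regime of small amplitude and small sound diffusivity. In three dimensions, take any two materials with different sound speeds and a design region that is a certain fixed number of wavelengths across. We prove that every wave in the focal region with the frequencies of the source is then approximated by a smooth lens. The harmonics that the nonlinearity generates from a pure tone can be prescribed as well, each at its leading order. The number of sources for which one lens can do this at once is of the order of the design volume in cubic wavelengths. In particular, the focusing gain is unbounded, and the unregularized tracking problem generically has no minimizer. In two dimensions the gain is bounded.
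\end{abstract}

\maketitle

\section{Introduction}
Medical uses of ultrasound, from lithotripsy to the ablation of tumors, depend on delivering a prescribed pressure to a small region. A lens placed in front of the transducer is the simplest means to this end. Holographic plates produce intricate patterns \cite{Melde}, and structures that steer a second harmonic have been proposed \cite{Lin}.

Mathematical work on the design of such devices for nonlinear ultrasound has concentrated on local improvement. Shape derivatives were computed in \cite{NK,MNWW,MN}, and a phase-field formulation with a perimeter penalty was analyzed in \cite{GMN}. Our starting point is the problem of Muhr, Nikoli\'c, Wohlmuth and Wunderlich \cite{MNWW}, in which the pressure is tracked in a region $D$ that is disjoint from the lens. They draw attention to this separation and compute without a penalty. Their two-dimensional experiments recover a lens from data that it has generated, but lower the cost by only about one percent for a target given by a formula. They name the maximization of the focal pressure and the three-dimensional case as next steps. Behind these lie three basic questions. Which fields can a lens produce? How large can its gain be? Is there a best lens?

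The aim of the present work is to answer these questions for periodic excitation, when first the amplitude and then the sound diffusivity tend to zero. In three dimensions, once the design region contains a cube of a fixed number of wavelengths, the only restrictions are the obvious ones.
\begin{itemize}
\item Every solution of the wave equation in $D$ that has the frequencies of the source can be approximated, whatever its size (Theorem~\ref{thm:main}). With $N$ such cubes, one lens maps $N$ independent sources to $N$ arbitrary targets.
\item For a pure tone, the leading terms of any number of nonlinear harmonics can be prescribed together. They are subject only to the equations that they must satisfy in $D$ (Theorem~\ref{thm:harmonics}).
\item The required volume is optimal up to a constant. In two dimensions the first statement fails at every frequency (Theorem~\ref{thm:limits}).
\end{itemize}

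Approximation theorems of this kind are known when the material is at the designer's disposal. Ramm \cite{Ramm} approximates arbitrary radiation patterns by media whose refraction coefficient is not constrained in advance. Greenleaf, Kurylev, Lassas and Uhlmann \cite{GKLU} create almost trapped states with nearly degenerate coefficients, and such states serve as amplifiers in \cite{GKLLU}. Active sources can create a prescribed field nearby while radiating very little \cite{GMO}. For passive devices made of given materials, much effort has instead gone into upper bounds \cite{Chao}. In the lossless case these may rely on a constraint on the field inside the device \cite{Trivedi}. Here the two materials and the design region are fixed, and the contrast may be arbitrarily small. We know of no earlier description of the reachable fields under these constraints.

The proof exploits the failure of unique continuation for rough coefficients in three dimensions, due to Pli\'s \cite{Plis} and Miller \cite{Miller}. Filonov \cite{Filonov} obtained compactly supported eigenfunctions in this way. Eller and Karabash \cite{EK} interpreted examples of this type as cavities with infinite quality factor and asked, for Maxwell's equations, whether they are limits of composites. We need a variant of these examples, which we prove in full, and we claim no novelty for the trapping mechanism. The main new step is that a trapped mode can be coupled to the fluid, by an arbitrarily small change of the medium, so that it adds a \emph{prescribed} field in $D$ for a \emph{prescribed} combination of sources.

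In Section~\ref{sec:setting} we introduce the model and the optimization problem. Section~\ref{sec:composite} reduces the design of lenses to that of composites. Section~\ref{sec:ring} contains the construction of a resonator, and Section~\ref{sec:coupling} its coupling to the fluid. The main results are stated and proved in Section~\ref{sec:reachable}.

\section{Problem setting}\label{sec:setting}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Its boundary consists of a nonempty relatively open absorbing part $\Gamma_a$ and the transducer $\Gamma_n=\partial\Omega\setminus\Gamma_a$. The focal region $D$ and the design region $\Omega_0$ are Lipschitz domains with disjoint closures contained in $\Omega$. We assume that $\Omega\setminus\overline D$ and $\Omega\setminus\overline{\Omega}_0$ are connected.

A \emph{lens} is an open set $\Omega_l$ with $C^\infty$ boundary and $\overline\Omega_l\subset\Omega_0$. The sound speed $c$, the diffusivity $b$ and the nonlinearity coefficient $k$ equal $c_l,b_l,k_l$ in the lens and $c_f,b_f,k_f$ in the surrounding fluid, where
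\[
c_l,\,c_f,\,b_l,\,b_f>0,\qquad c_l\ne c_f,\qquad k_l,\,k_f\in\R .
\]
We put $c_{\min}=\min(c_l,c_f)$ and $c_{\max}=\max(c_l,c_f)$. As in \cite{MNWW}, the pressure solves
\begin{equation}\label{eq:state}
\begin{cases}
\ddot u-\dv(c^2\nabla u)-\beta\dv(b\nabla\dot u)=2k(\dot u^2+u\ddot u)&\text{in }\Omega,\\
\partial_nu=a\,g&\text{on }\Gamma_n,\\
\dot u+c_f\,\partial_nu=0&\text{on }\Gamma_a .
\end{cases}
\end{equation}
The transmission conditions are contained in the divergence form. We have inserted an amplitude $a>0$ and a factor $\beta\in(0,1]$ in front of the diffusivity.

Fix $\omega>0$ and $T_0=2\pi/\omega$, and write $T_0$-periodic functions as $u=\sum_{m\in\mathbb Z}\hat u_me^{im\omega t}$. An \emph{excitation} $g$ is a real trigonometric polynomial with $\hat g_0=0$ and $\hat g_m\in L^\infty(\Gamma_n)$. It is a \emph{pure tone} if only $m=\pm1$ occur. For $s\in\C$ consider the symmetric bilinear form
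\[
E_s(U,V)=\int_\Omega\bigl(s^2UV+(c^2+\beta bs)\nabla U\cdot\nabla V\bigr)+\frac{s}{c_f}(c_f^2+\beta b_fs)\int_{\Gamma_a}UV
\]
on the complex space $H^1=H^1(\Omega)$. A periodic solution of \eqref{eq:state} is a real function $u$ such that, for all $m$ and all $V\in H^1$,
\begin{equation}\label{eq:weak}
E_s(\hat u_m,V)=s^2\int_\Omega k\,\widehat{(u^2)}_mV+a(c_f^2+\beta b_fs)\int_{\Gamma_n}\hat g_mV,\qquad s=im\omega .
\end{equation}
For $m=0$ this says that $\hat u_0$ is constant. We normalize $\hat u_0=0$.

\subsection{On the well-posedness of \eqref{eq:weak}}
Periodic solutions of Westervelt's equation were studied in \cite{Kaltenbacher,RK}. Our coefficients jump, so we give a short argument. In the next two statements the lens and $\beta$ are fixed, and constants may depend on them.

\begin{lemma}\label{lem:resolvent}
Let $\re s\ge0$, $|s|\ge\omega$, $F\in L^2(\Omega)$ and $\gamma\in L^\infty(\Gamma_n)$. There is a unique $U\in H^1$ with $E_s(U,V)=s^2\int_\Omega FV+\int_{\Gamma_n}\gamma V$ for all $V$. With $C$ independent of $s$,
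\[
\|U\|_{L^2}+|s|^{-2}\bigl(\|U\|_{H^1}+\|U\|_{L^\infty}\bigr)\le C\bigl(\|F\|_{L^2}+\|\gamma\|_{L^\infty}\bigr).
\]
\end{lemma}
\begin{proof}
We have $s^{-1}E_s(U,\overline U)=sP+Q+s^{-1}\int_\Omega c^2|\nabla U|^2$, where
\[
P=\int_\Omega|U|^2+\frac{\beta b_f}{c_f}\int_{\Gamma_a}|U|^2,\qquad Q=\int_\Omega\beta b|\nabla U|^2+c_f\int_{\Gamma_a}|U|^2 .
\]
Hence, with $C_0$ independent of the lens and of $\beta$,
\begin{equation}\label{eq:coercive}
\re\bigl(s^{-1}E_s(U,\overline U)\bigr)\ge Q\ge C_0^{-1}\beta\|U\|_{H^1}^2\qquad(\re s\ge0,\ s\neq0).
\end{equation}
The Lax--Milgram lemma gives $U$. For $|s|\ge\omega$ it also follows that $|s|P+Q\le C|s^{-1}E_s(U,\overline U)|$. If the data have norm at most one, we get $\|U\|_{L^2}\le C$ and $\|U\|_{H^1}\le C|s|^{1/2}$.

Next, $-\dv((\beta b+c^2/s)\nabla U)=s(F-U)$. The coefficient is piecewise constant. It is bounded and its real part is bounded below, uniformly in $s$. By $H^2$ regularity on both sides of a smooth interface \cite[Theorem 4.20]{McLean}, $|U|\le C|s|$ away from $\partial\Omega$.

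Near $\partial\Omega$ we multiply $U$ by a cut-off function. The product solves a Neumann problem for $-\Delta+1$. Its right-hand side is $O(|s|)$ in $L^2(\Omega)$, and by the trace theorem its boundary data are $O(|s|^{3/2})$ in $L^4(\partial\Omega)$. On a Lipschitz domain with $d\le3$, these two norms bound the solution in $L^\infty$; see \cite{Nittka}.
\end{proof}

Let $X$ be the space of real periodic functions with $\hat u_0=0$ and
\[
\|u\|_X^2=\sum_m\Bigl(m^6\|\hat u_m\|_{L^2}^2+m^2\|\hat u_m\|_{H^1}^2+m^2\|\hat u_m\|_{L^\infty}^2\Bigr)<\infty .
\]

\begin{proposition}\label{prop:wellposed}
For every excitation and all small $a$, problem \eqref{eq:weak} has a unique small solution in $X$. It is given by a convergent series $u=\sum_{n\ge1}a^nu^{(n)}$, where $u^{(1)}$ solves the problem with $k=0$ and $a=1$.
\end{proposition}
\begin{proof}
Let $Y$ be the space of periodic functions of class $H^3$ in time with values in $L^2(\Omega)$. Since $\sum_m\|\hat u_m\|_{L^\infty}\le C\|u\|_X$, Young's inequality shows that multiplication is bounded from $X\times X$ to $Y$. Lemma~\ref{lem:resolvent} with $\gamma=0$, applied to each $m\ne0$, defines a bounded operator $\mathcal K:Y\to X$. Problem \eqref{eq:weak} reads $u=au^{(1)}+\mathcal K(ku^2)$, and the analytic implicit function theorem applies.
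\end{proof}

\subsection{The limit of small diffusivity}
By a \emph{medium} we mean a measurable real symmetric matrix field $A$ with $c_{\min}^2I\le A\le c_{\max}^2I$ and $A=c_f^2I$ outside $\Omega_0$. For $m\ge1$ let
\[
L_m^A(U,V)=\int_\Omega\bigl(A\nabla U\cdot\nabla V-m^2\omega^2UV\bigr)+im\omega c_f\int_{\Gamma_a}UV .
\]
We identify this symmetric form with an operator $H^1\to(H^1)^*$. It is Fredholm of index zero, and uniformly in $A$ we have
\begin{equation}\label{eq:garding}
\|U\|_{H^1}\le C_m\bigl(\|U\|_{L^2}+\|L_m^AU\|_{(H^1)^*}\bigr).
\end{equation}
The following observation will be used several times.
\begin{itemize}
\item[(UC)] Suppose that $L_m^A(U,V)=0$ for all $V$ supported in a small ball centered on $\Gamma_a$, and that the trace of $U$ vanishes in this ball. Then $U$ vanishes in the part of $\Omega$ inside the ball.
\end{itemize}
Indeed, the extension of $U$ by zero solves the Helmholtz equation in the ball and is therefore analytic. Every $U\in\ker L_m^A$ satisfies the hypothesis, because $\im L_m^A(U,\overline U)=m\omega c_f\|U\|_{L^2(\Gamma_a)}^2$.

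If $A=c^2I$ comes from a lens, the same argument carries the vanishing of $U\in\ker L_m^A$ across each of the finitely many interfaces. Thus $L_m^A$ is invertible. Since $E_{im\omega}\to L_m^A$ in norm as $\beta\to0$, the \emph{response} of the lens,
\[
S_{\Omega_l}g=\lim_{\beta\to0}\,\lim_{a\to0}\,a^{-1}u,
\]
exists in $C([0,T_0];H^1)$. Its $m$th harmonic solves $L_m^A(U,V)=c_f^2\int_{\Gamma_n}\hat g_mV$.

For a pure tone, the recursion $u^{(n)}=\mathcal K\bigl(k\sum_ju^{(j)}u^{(n-j)}\bigr)$ shows that $u^{(n)}$ only contains harmonics with $|m|\le n$. Hence the limits
\[
U_m=\lim_{\beta\to0}\,\lim_{a\to0}\,a^{-m}\hat u_m,\qquad m\ge1,
\]
exist in $H^1$. They are determined by the familiar triangular system (cf.\ \cite{Kaltenbacher})
\begin{equation}\label{eq:hierarchy}
\begin{aligned}
L_1^A(U_1,V)&=c_f^2\int_{\Gamma_n}\hat g_1V,\\
L_m^A(U_m,V)&=-m^2\omega^2\int_\Omega k\sum_{j=1}^{m-1}U_jU_{m-j}\,V\qquad(m\ge2).
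\end{aligned}
\end{equation}

\subsection{The shape optimization problem}
For a periodic target $u_d\in L^2((0,T_0)\times D)$ we wish to minimize
\[
J_0(\Omega_l)=\frac1{T_0}\int_0^{T_0}\!\!\int_D\bigl(S_{\Omega_l}g-u_d\bigr)^2
\]
over all lenses. We impose neither a penalty nor the uniform bound on the Lipschitz constant that appears in the admissible set of \cite{MNWW}.

\begin{remark}
Decreasing $\beta$ is equivalent to keeping the materials fixed, enlarging the geometry by the factor $1/\beta$ and lowering the frequency to $\beta\omega$. The relevant dimensionless number is $b\omega/c^2$, which is about $10^{-9}$ in the experiments of \cite{MNWW}. The limit cannot be omitted from our results, since by \eqref{eq:coercive} the linear response of every lens is at most $C/\beta$.
\end{remark}

\begin{remark}
The functional $J_0$ also arises when the system starts from rest, as in \cite{MNWW}. Let $\tilde g$ be the time primitive of $g$ with zero mean. Replace $g$ by $\partial_t(\chi\tilde g)$, where $\chi$ is smooth, $\chi=0$ for $t\le0$ and $\chi=1$ for $t\ge1$. The proof of Proposition~\ref{prop:wellposed} applies with the Laplace transform on $\re s=\omega$ in place of Fourier series, after multiplying $u^2$ by a cut-off in time that equals one on $[0,T]$. Causality is preserved because $E_s^{-1}$ is holomorphic. For small $a$ we obtain a solution on $[0,T]$, and $u/a\to\dot Z$, where $Z$ is the linear response to $\chi\tilde g$.

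Let $Z_p$ be the periodic linear response to $\tilde g$. Then $Z-\chi Z_p$ is driven by a smooth $(H^1)^*$-valued forcing supported in $[0,1]$. By \eqref{eq:coercive} its time derivative lies in $L^2(0,\infty;H^1)$. Consequently
\[
J_0(\Omega_l)=\lim_{\beta\to0}\,\lim_{T\to\infty}\,\lim_{a\to0}\,\frac1{a^2T}\int_0^T\!\!\int_D(u-au_d)^2 .
\]
\end{remark}

\section{Composite lenses}\label{sec:composite}
We recall the facts about $H$-convergence that we need; see \cite[Section 1.2]{Allaire}. On the set of media it is metrizable and compact. It is local, and it is implied by convergence in $L^1$. If $A_n$ $H$-converges to $A$, $U_n\rightharpoonup U$ in $H^1$, and $\dv(A_n\nabla U_n)$ converges strongly in $H^{-1}(\Omega)$, then $A_n\nabla U_n\rightharpoonup A\nabla U$ in $L^2$.

\begin{lemma}\label{lem:H}
Let $A_n$ $H$-converge to $A$, and let $\ell_n\to\ell$ in $(H^1)^*$.
\begin{itemize}
\item[(i)] If $L_m^{A_n}U_n=\ell_n$ and $U_n\rightharpoonup U$ in $H^1$, then $L_m^AU=\ell$.
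\item[(ii)] If $L_m^A$ is injective, then for large $n$ the inverses of $L_m^{A_n}$ exist and are uniformly bounded. Moreover, $(L_m^{A_n})^{-1}\ell_n\rightharpoonup(L_m^A)^{-1}\ell$ in $H^1$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the convergence of the fluxes. Suppose that $\|U_n\|_{H^1}=1$ and $L_m^{A_n}U_n\to0$ along a subsequence. By (i) and injectivity, $U_n\to0$ in $L^2$, which contradicts \eqref{eq:garding}. This proves the bound in (ii), and (i) identifies the limit.
\end{proof}

Now let $d=3$. We use the $G$-closure theorem of Murat--Tartar and Lurie--Cherkaev \cite[Theorems 2.1.2 and 2.2.13]{Allaire}. For $\theta\in(0,1)$ let $\lambda^-$ and $\lambda^+$ be the harmonic and arithmetic means of $c_l^2$ and $c_f^2$ with weights $\theta$ and $1-\theta$. Let $G_\theta$ be the set of symmetric matrices whose eigenvalues lie in $[\lambda^-,\lambda^+]$ and satisfy
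\[
\sum_{i=1}^3\frac1{|\lambda_i-\sigma|}\le\frac1{|\lambda^--\sigma|}+\frac2{|\lambda^+-\sigma|}\qquad\text{for }\sigma=c_l^2\text{ and }\sigma=c_f^2 .
\]
Suppose that $A(x)\in G_{\theta(x)}$ almost everywhere in a bounded open set. The theorem states that there are characteristic functions $\chi_n$ converging weakly-$*$ to $\theta$ such that $(\chi_nc_l^2+(1-\chi_n)c_f^2)I$ $H$-converges to $A$ on that set.

Take $\theta=1/2$ and $c_0^2=(\lambda^-+2\lambda^+)/3$. By strict convexity, $c_0^2I$ satisfies all the inequalities strictly. Hence there is $\varepsilon_0\in(0,1/2)$ such that, for symmetric $A$,
\begin{equation}\label{eq:window}
|A-c_0^2I|\le2\varepsilon_0c_0^2\quad\text{and}\quad|\theta-\tfrac12|\le\varepsilon_0
\end{equation}
imply $A\in G_\theta$. Here $|\cdot|$ is the operator norm. Both $\varepsilon_0$ and $c_0/c_f$ depend only on $c_l/c_f$.

\begin{proposition}\label{prop:realize}
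Let $(A,\theta)$ satisfy \eqref{eq:window} on a smooth open set with closure in $\Omega_0$, and equal $(c_f^2I,0)$ elsewhere. Put $k=\theta k_l+(1-\theta)k_f$, and assume that $L_1^A,\dots,L_M^A$ are invertible. Then there are lenses diffeomorphic to a ball, with media $A_n$, such that
\[
(L_m^{A_n})^{-1}\ell\to(L_m^A)^{-1}\ell\quad\text{in }H^1(D)
\]
for all $m\le M$ and $\ell\in(H^1)^*$. The solutions $U_1,\dots,U_M$ of \eqref{eq:hierarchy} for these lenses converge in $H^1(D)$ to those for $(A,k)$.
\end{proposition}
\begin{proof}
The $G$-closure theorem and locality give measurable subsets of $\Omega_0$ with the limits $A$ and $\theta$. By Vitali's covering theorem, each of them is close in measure to a finite union of disjoint closed balls in $\Omega_0$. Joining the balls along a tree by thin tubes and rounding the junctions gives a lens diffeomorphic to a ball. A diagonal argument yields such lenses with $A_n\to A$ in the sense of $H$-convergence and $k_n\to k$ weakly-$*$.

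Lemma~\ref{lem:H} gives weak convergence of the solutions in $H^1$. In \eqref{eq:hierarchy} we argue by induction on $m$. The lower harmonics converge strongly in $L^4$. So the sources $k_n\sum_jU_j^nU_{m-j}^n$ converge weakly in $L^2$, and hence strongly in $(H^1)^*$. Near $\overline D$ the coefficients do not depend on $n$, and Caccioppoli's inequality gives strong convergence in $H^1(D)$.
\end{proof}

\section{An auxiliary result on trapped modes}\label{sec:ring}
We construct a ring that guides a wave with no leakage at all. Its cladding uses the exchange of modes of increasing frequency from \cite{Plis,Miller,Filonov}. We need in addition that the coefficients are close to the identity and that there are no unwanted eigenfunctions.

\begin{lemma}\label{lem:ring}
For every $\varepsilon>0$ there are an open solid torus $\mathcal T\subset\R^3$ with smooth boundary, a smooth real symmetric matrix field $A$ on $\mathcal T$ with $|A-I|\le\varepsilon$, and a real function $\varphi\in C^\infty(\mathcal T)$ with the following properties.
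\begin{itemize}
\item[(a)] $\dv(A\nabla\varphi)+\varphi=0$ in $\mathcal T$, and both $\varphi$ and $\nabla\varphi$ tend to zero at $\partial\mathcal T$.
\item[(b)] $\varphi\ne0$ and $\nabla\varphi\ne0$ almost everywhere in $\mathcal T$.
\item[(c)] Let $v\in H_0^1(\mathcal T)$ solve $\dv(A\nabla v)+\lambda v=0$ with a rational $\lambda>0$. Then $v=0$ if $\lambda\ne1$, and $v\in\C\varphi$ if $\lambda=1$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: a flat cladding.} We work in coordinates $(r,y,z)$. Let $q\ge4$ be an integer with $\delta=1/q\le\min(\varepsilon,1)/6$. Put $n_0=1$ and $n_{j+1}=n_j+\delta\lfloor n_j\rfloor$. Then $qn_j$ is an integer and $1+\delta/2\le n_{j+1}/n_j\le1+\delta$. Define
\[
\kappa_j=\sqrt{(1+2\delta)n_j^2-1},\qquad\mu_j=\sqrt{(1+\delta)n_j^2-1},
\]
so that
\begin{equation}\label{eq:rates}
\sqrt\delta\,n_j\le\mu_j<\kappa_j\le2n_j,\qquad\kappa_j-\mu_j\ge\delta n_j/4 .
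\end{equation}
Let $x_j=z$ for even $j$ and $x_j=y$ for odd $j$.

Consider a diagonal matrix field that depends only on $r$ and has $A_{rr}=1$. Let $F(r)>0$ have the decay rate $\kappa=-F'/F$, and let $x\in\{y,z\}$. Then $F(r)\cos nx$ solves the equation in (a) exactly when
\begin{equation}\label{eq:entry}
A_{xx}=(1+\kappa^2-\kappa')/n^2 .
\end{equation}
Let $A_j$ be the constant diagonal matrix with entries $1$, $1+2\delta$ and $(1+\delta)n_j^2/n_{j+1}^2$ in the directions $r$, $x_j$ and $x_{j+1}$. Then $|A_j-I|\le2\delta$. Both $e^{-\kappa_jr}\cos n_jx_j$ and $e^{-\mu_jr}\cos n_{j+1}x_{j+1}$ are solutions for $A_j$.

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$. Let $\Lambda$ be large, depending only on $\delta$. Put $r_0=\Lambda+1$ and $r_{j+1}=r_j+3\Lambda/n_j$. These numbers increase to a finite limit $r_*$. Constants $C$ in this step depend only on $\vartheta$.

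For $r\le r_0$ let $\varphi=F(r)\cos z$, where $F=1$ for $r\le0$ and $\kappa=\kappa_0\vartheta(r/\Lambda)$. Define $A_{zz}$ by \eqref{eq:entry}. Interpolate $A_{yy}$ between $1$ and the corresponding entry of $A_0$ by means of $\vartheta(r/\Lambda)$. Then $A=I$ for $r\le0$, $A=A_0$ for $\Lambda\le r\le r_0$, and $|A-I|\le2\delta+C/\Lambda$.

Suppose that just below $r_j$ we have $A=A_j$ and $\varphi=F\cos n_jx_j$ with $F=\alpha_je^{-\kappa_j(r-r_j)}$. Let $\sigma=n_j(r-r_j)$, and let $\widetilde F$ be the multiple of $e^{-\mu_jr}$ that equals $F$ at $\sigma=\Lambda$. For $0\le\sigma\le2\Lambda$ set
\[
\varphi=\vartheta(2\Lambda-\sigma)\,F\cos n_jx_j+\vartheta(\sigma)\,\widetilde F\cos n_{j+1}x_{j+1}.
\]
For $1\le\sigma\le2\Lambda-1$ we take $A=A_j$. For $0\le\sigma\le1$ we have
\[
\dv(A_j\nabla\varphi)+\varphi=w(r)\cos n_{j+1}x_{j+1}=\dv\tau,\qquad
\tau=\frac{w(r)\sin n_{j+1}x_{j+1}}{n_{j+1}}\,\nabla x_{j+1},
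\]
where $|w|\le Cn_j^2\widetilde F$ and $w$ vanishes near $\sigma=0$ and $\sigma=1$. By \eqref{eq:rates}, on this interval $\widetilde F\le e^{-\delta(\Lambda-1)/4}F$ and $|\nabla(F\cos n_jx_j)|\ge\sqrt\delta\,n_jF$. For large $\Lambda$ it follows that $\xi=\nabla\varphi$ does not vanish and that $|\tau|\le\delta|\xi|/3$. Define
\[
A=A_j-\frac{\tau\otimes\xi+\xi\otimes\tau}{|\xi|^2}+\frac{(\tau\cdot\xi)\,\xi\otimes\xi}{|\xi|^4}.
\]
Then $A\nabla\varphi=A_j\nabla\varphi-\tau$, so the equation holds, and $|A-I|\le3\delta$. The interval $2\Lambda-1\le\sigma\le2\Lambda$ is treated in the same way with the two modes interchanged, since there $F\le e^{-\delta(\Lambda-1)/4}\widetilde F$.

For $2\Lambda\le\sigma\le3\Lambda$ only the new mode remains. We continue its amplitude with the rate $\kappa=\mu_j+(\kappa_{j+1}-\mu_j)\vartheta(\sigma/\Lambda-2)$ and define the entry of $A$ in the direction $x_{j+1}$ by \eqref{eq:entry}. The entry in the direction $x_j$ is interpolated between those of $A_j$ and $A_{j+1}$. Again $|A-I|\le2\delta+C/\Lambda$, and the induction hypothesis holds at $r_{j+1}$.

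We have defined smooth $A$ and $\varphi$ for $r<r_*$, with period $2\pi q$ in $y$ and $z$ and with $|A-I|\le3\delta$. In the $j$th layer all decay rates are at least $\sqrt\delta\,n_j$. Hence $\alpha_{j+1}\le e^{-3\sqrt\delta\Lambda}\alpha_j$, and in that layer $|\varphi|+|\nabla\varphi|\le Cn_j\alpha_j$, which tends to zero. On each plane $r=\text{const}$, $\varphi$ is a nonconstant trigonometric polynomial. This gives (b).

\emph{Step 2: bending.} A volume preserving change of variables $\Phi$ keeps the form of the equation and replaces $A$ by $D\Phi\,A\,D\Phi^T$. The planar map
\[
\Psi_\rho(r,y)=\sqrt{\rho^2+2\rho r}\,\bigl(\cos(y/\rho),\sin(y/\rho)\bigr)
\]
preserves area. Its singular values $(1+2r/\rho)^{\pm1/2}$ tend to $1$ as $\rho\to\infty$, uniformly for bounded $r$.

We apply it on $-1<r<r_*$, with $\rho$ a large multiple of $q$, and obtain a solution in a hollow cylinder with axis $z$. Where $r\le0$, we have $\varphi=\cos z$ and the matrix has the block form $\operatorname{diag}(A',1)$. The function $\cos z$ is a solution for every matrix of this form. We may therefore blend $A'$ into the identity within $-1<r<0$ and fill the cylinder with $A=I$ and $\varphi=\cos z$.

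Finally we apply $\Psi_{\rho'}$ to one Cartesian coordinate of the cross-section and to $z$, with $\rho'$ a much larger multiple of $q$. This gives a solid torus on which (a) and (b) hold and $|A-I|\le4\delta$.

\emph{Step 3: removing other eigenfunctions.} In the slab $\Lambda<r<r_0$ we have $\varphi=\alpha e^{-\kappa_0r}\cos z$, and $\nabla\varphi$ does not vanish. Choose a small open set $W$ in the slab that is a box in the coordinates $(r,y,\varphi)$. On $\mathcal T$ let
\[
B=\psi\,\bigl(I-|\nabla\varphi|^{-2}\,\nabla\varphi\otimes\nabla\varphi\bigr),
\]
where $0\le\psi\le1$ is smooth, supported in the image of the slab and positive on the image of $W$. Since $B\nabla\varphi=0$, the matrix $A+tB$ has properties (a) and (b) for every $t\in(0,\delta)$.

Fix $\lambda$. Let $v$ and $v'$ be real Dirichlet eigenfunctions with eigenvalue $\lambda$ for two different values of $t$. Testing each equation with the other function gives $\int B\nabla v\cdot\nabla v'=0$. As $B\ge0$ and $L^2$ is separable, only countably many $t$ admit such an eigenfunction with $B\nabla v\ne0$. We choose $t$ outside these countable sets for all rational $\lambda$.

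A real eigenfunction $v$ as in (c) then satisfies $B\nabla v=0$. So it is a smooth solution for $A$, and $v=P(\varphi)$ in $W$ for some function $P$. In flat coordinates the equation becomes
\[
P''(\varphi)\bigl((1+2\delta)\alpha^2e^{-2\kappa_0r}-\varphi^2\bigr)-\varphi P'(\varphi)+\lambda P(\varphi)=0 .
\]
Varying $r$ at fixed $\varphi$ gives $P''=0$. It follows that $P(\varphi)=p\varphi$ with $(\lambda-1)p=0$. Thus $v-p\varphi$ solves the equation with parameter $\lambda$ and vanishes on an open set. The coefficients are smooth in the connected set $\mathcal T$, so $v=p\varphi$ by unique continuation \cite{Aronszajn}. The matrix $A+tB$ has all the required properties.
\end{proof}

\section{Coupling the trapped modes to the fluid}\label{sec:coupling}
Throughout this section $d=3$.

\subsection{Arrays of rings}
Fix the torus of Lemma~\ref{lem:ring} for $\varepsilon=\varepsilon_0$, and an open cube of side $K_0$ that contains its closure. A \emph{ring of order $m$} is a rigidly moved copy of this torus, scaled by $c_0/(m\omega)$, with the coefficient multiplied by $c_0^2$. The image of the cube is its \emph{cell}. The image of $\varphi$, extended by zero, is its \emph{mode}. It solves $\dv(A\nabla\varphi)+m^2\omega^2\varphi=0$. Set
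\begin{equation}\label{eq:K}
K=4K_0c_0/c_f .
\end{equation}
This number depends only on $c_l/c_f$.

\begin{lemma}\label{lem:packing}
An open cube of side $Kc_f/\omega$ contains two cells of every order $m\ge1$, with pairwise disjoint closures inside the cube.
\end{lemma}
\begin{proof}
Write the side as $2h$, so that a cell of order $m$ has side $h/(2m)$. Cut the cube into slabs of thickness $2^{-j}h$, $j\ge0$. The $j$th slab consists of $4^{j+1}$ cubes of side $2^{-j}h$. Place the $2^{j+1}$ cells of orders $2^j\le m<2^{j+1}$ at the centers of different ones.
\end{proof}

Consider finitely many rings of orders at most $M$ whose cells have disjoint closures in $\Omega_0$. Let $A=c_f^2I$ outside the rings. We shall change $A$ once in each ring, by less than $\varepsilon_0c_0^2$, so that the first inequality of \eqref{eq:window} remains valid. A ring is \emph{idle} before this change and \emph{tuned} afterwards.

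By Lemma~\ref{lem:ring}(a), the mode of an idle ring of order $m$ lies in $\ker L_m^A$. We call $A$ \emph{regular} if these modes span the kernel for each $m\le M$.

\begin{lemma}\label{lem:regular}
If all rings are idle, then $A$ is regular.
\end{lemma}
\begin{proof}
By (UC) and analyticity, $U\in\ker L_m^A$ vanishes in the connected fluid region. On a ring of order $m'$ it is then, after scaling, a function as in Lemma~\ref{lem:ring}(c) with $\lambda=(m/m')^2$.
\end{proof}

Let $A$ be regular, fix $m$, and write $L=L_m^A$. Let $X_0$ be a closed complement of $\ker L$ in $H^1$. Since $L$ is symmetric and Fredholm, its restriction to $X_0\times X_0$ is an isomorphism $X_0\to X_0^*$. If $\ell\in(H^1)^*$ annihilates the kernel, we denote by $R\ell\in X_0$ the solution of $L(R\ell)=\ell$. For two such functionals, symmetry gives $\ell(R\ell')=\ell'(R\ell)$. Isomorphisms form an open set, so we also have the following stability property.
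\begin{itemize}
\item[(S)] A small $L^\infty$ change of $A$ in rings of orders other than $m$ leaves $\ker L_m^A$ unchanged, and $R$ depends continuously on the change.
\end{itemize}

\subsection{Fields radiated by a ring}
Let $O$ be the union of $D$ and of the cells of some rings, possibly none, of orders other than $m$. Let $\mathcal S$ be the space of real weak solutions $h\in H^1(O)$ of $\dv(A\nabla h)+m^2\omega^2h=0$. Elements of $\ker L$ vanish on $O$ and on $\partial\Omega$.

Fix an idle ring of order $m$ with mode $\varphi$. For bounded measurable real symmetric matrix fields $B$ that vanish outside the ring, put
\[
f_B(V)=\int B\nabla\varphi\cdot\nabla V,\qquad\mathcal F=\{f_B:\ f_B(\varphi)=0\}.
\]
The elements of the real vector space $\mathcal F$ annihilate $\ker L$. We also fix $B^0$ with $f_{B^0}(\varphi)=1$.

The next lemma is a Runge theorem, proved by the duality argument of Lax \cite{Lax}. Unique continuation fails from the fluid into the ring. It does hold from the ring into the fluid, and this is the direction that duality requires.

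\begin{lemma}\label{lem:runge}
\textup{(i)} For every $h\in\mathcal S$ there are $f\in\mathcal F$ for which
\[
\|Rf-h\|_{H^1(O)}+\|Rf\|_{L^2(\partial\Omega)}
\]
is arbitrarily small.

\textup{(ii)} If $\gamma_1,\dots,\gamma_n\in L^2(\Gamma_n)$ are linearly independent over $\C$, then the map $f\mapsto\bigl(\int_{\Gamma_n}\gamma_j\,Rf\bigr)_{j\le n}$ takes $\mathcal F$ onto $\C^n$.
\end{lemma}
\begin{proof}
Let $\ell(V)=\psi(V|_O)+\int_{\partial\Omega}\gamma V$ with $\psi\in H^1(O)^*$ and $\gamma\in L^2(\partial\Omega)$. Suppose that $\re\ell(Rf)=0$ for all $f\in\mathcal F$. Then $v=R\ell$ satisfies $f(\re v)=0$ for $f\in\mathcal F$. With $p=f_{B^0}(\re v)$ we get $f_B(\re v-p\varphi)=0$ for every $B$. We replace $v$ by $v-p\varphi$, which still solves $Lv=\ell$.

Since $B$ is arbitrary, the symmetric part of $\nabla\varphi\otimes\nabla\re v$ vanishes. By Lemma~\ref{lem:ring}(b), $\nabla\re v=0$ in the ring. The function $\re v$ solves the homogeneous equation in $\Omega\setminus\overline O$, so $\re v=0$ in the ring. It therefore solves the Helmholtz equation of the fluid in the whole cell, and it vanishes there by analyticity. The fluid region outside $\overline O$ is connected. We conclude that
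\begin{equation}\label{eq:vanish}
\re v=0\quad\text{in the fluid outside }\overline O .
\end{equation}

(i) By \eqref{eq:vanish}, $\re v\in H_0^1(O)$. Extend $h\in\mathcal S$ to a real function $\tilde h\in H^1$ supported close to $\overline O$. Then
\[
\re\psi(h)=\re L(v,\tilde h)=\int_O\bigl(A\nabla\re v\cdot\nabla h-m^2\omega^2h\re v\bigr)=0 .
\]
So every continuous real-linear functional on $H^1(O)\times L^2(\partial\Omega)$ that annihilates the pairs $(Rf|_O,Rf|_{\partial\Omega})$ also annihilates $(h,0)$. The Hahn--Banach theorem gives (i).

(ii) If the map is not onto, the above applies with $\psi=0$ and a nontrivial combination $\gamma=\sum p_j\gamma_j$, extended by zero to $\Gamma_a$. Test $Lv=\ell$ with real functions supported near a point of $\Gamma_a$ and take real parts. In view of \eqref{eq:vanish}, the trace of $\im v$ vanishes there. By (UC) and analyticity, $v=0$ in the fluid. Hence $\gamma=0$, a contradiction.
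\end{proof}

\subsection{Tuning a ring}
We now turn the mode into a sharp resonance whose radiated field, strength and phase are prescribed. The algebra is a Lyapunov--Schmidt reduction.

\begin{proposition}\label{prop:tuning}
Let $A$ be regular, and fix an idle ring of order $m$. Let $\gamma_1,\dots,\gamma_n\in L^2(\Gamma_n)$ be linearly independent, let $\ell_j(V)=\int_{\Gamma_n}\gamma_jV$, and let $L_m^AU_j=\ell_j$. Take $h\in\mathcal S$, $z\in\C^n$ and $\varepsilon>0$. Then the ring can be tuned by an arbitrarily small change of $A$ so that the new medium $\tilde A$ is regular and the solutions of $L_m^{\tilde A}\tilde U_j=\ell_j$ satisfy
\[
\|\tilde U_j-U_j-z_jh\|_{H^1(O)}<\varepsilon,\qquad j=1,\dots,n .
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:runge}(ii) there is $f_1\in\mathcal F$ with $\ell_j(Rf_1)=z_j$ for all $j$. For small $\delta>0$ choose $f_0\in\mathcal F$ as in Lemma~\ref{lem:runge}(i) with error at most $\delta^2$. Put $f=f_0+\delta f_1=f_B$ and $G=f(Rf)$. As $\delta\to0$,
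\begin{equation}\label{eq:small}
\begin{gathered}
\|Rf-h\|_{H^1(O)}=O(\delta),\qquad\|Rf\|_{L^2(\partial\Omega)}=O(\delta),\\
\ell_j(Rf)=\delta z_j+O(\delta^2).
\end{gathered}
\end{equation}
Since $f$ is real, $\overline G=f(\overline{Rf})=L(Rf,\overline{Rf})$. Therefore
\[
|\im G|=m\omega c_f\|Rf\|^2_{L^2(\Gamma_a)}=O(\delta^2).
\]
We have no control of $\re G$, but it can be cancelled. With the real number $\nu=\re G+\delta$ we obtain
\begin{equation}\label{eq:detuning}
G-\nu=-\delta+O(\delta^2)\ne0 .
\end{equation}

Keep $\delta$ fixed and let $\tilde A=A+\eta B+\eta^2\nu B^0$ with $\eta>0$ small. The modes of the other idle rings of order $m$ remain in the kernel and are annihilated by $\ell_j$. It is thus enough to work on $X_0\oplus\C\varphi$. For $w,v\in X_0$ and $\zeta,\xi\in\C$, the identities $L\varphi=0$, $f(\varphi)=0$ and $f_{B^0}(\varphi)=1$ give
\[
L_m^{\tilde A}\bigl(w+\eta^{-1}\zeta\varphi,\ v+\eta^{-1}\xi\varphi\bigr)=L(w,v)+\zeta f(v)+\xi f(w)+\nu\zeta\xi+O(\eta),
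\]
where the remainder is a bilinear form on $X_0\times\C$ of norm $O(\eta)$. The right-hand side of the equation for $\tilde U_j$ is $\ell_j(v)$, because $\ell_j(\varphi)=0$.

At $\eta=0$ the system reads $w=R\ell_j-\zeta Rf$ and $f(w)+\nu\zeta=0$. Its Schur complement is $\nu-G\neq0$, so it is invertible. By \eqref{eq:small} and \eqref{eq:detuning},
\[
\zeta=\frac{\ell_j(Rf)}{G-\nu}=-z_j+O(\delta),\qquad\|w-U_j-z_jh\|_{H^1(O)}=O(\delta).
\]
Choose $\delta$ so that the last norm is below $\varepsilon/2$. For all small $\eta$ the perturbed system is invertible and its solutions are close to these. Since $\varphi=0$ on $O$, this proves the estimate. Invertibility shows that $\ker L_m^{\tilde A}$ is spanned by the remaining modes of order $m$. The other orders are covered by (S).
\end{proof}

\section{Reachable pressure fields}\label{sec:reachable}

\subsection{Prescribing the focal field}
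A \emph{wave in $D$} is a real $T_0$-periodic trigonometric polynomial in time, with zero mean and coefficients in $H^1(D)$, that solves $\ddot u=c_f^2\Delta u$ in $D$. Every response is a wave in $D$, and its $m$th harmonic depends linearly on $\hat g_m$. Our main result says that there are no further restrictions.

\begin{theorem}\label{thm:main}
Let $d=3$, and let $K=K(c_l/c_f)$ be given by \eqref{eq:K}. Suppose that $\Omega_0$ contains $N$ disjoint open cubes of side $Kc_f/\omega$. Let $g^1,\dots,g^N$ be excitations and $u^1,\dots,u^N$ waves in $D$ such that, for all $m\ge1$ and $p\in\C^N$,
\begin{equation}\label{eq:compatible}
\sum_jp_j\hat g^j_m=0\quad\Longrightarrow\quad\sum_jp_j\hat u^j_m=0 .
\end{equation}
Then for every $\varepsilon>0$ there is a lens $\Omega_l$, diffeomorphic to a ball, such that
\[
\max_t\,\bigl\|S_{\Omega_l}g^j(t)-u^j(t)\bigr\|_{H^1(D)}<\varepsilon,\qquad j=1,\dots,N .
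\]
For this lens, the same bounds hold for the periodic solutions of \eqref{eq:state} divided by $a$, whenever $\beta\le\beta_0$ and $a\le a_0(\beta)$ for suitable $\beta_0,\,a_0(\beta)>0$.
\end{theorem}

For $N=1$, condition \eqref{eq:compatible} only asks that every frequency of the target is present in the source. The constant $K$ does not depend on the number of frequencies, the targets or the accuracy.

\begin{proof}
Let $M$ be the highest harmonic in the excitations. For each $m\le M$ choose a maximal linearly independent subfamily $(\hat g_m^j)_{j\in I_m}$. By Lemma~\ref{lem:packing} we can place $2|I_m|$ idle rings of order $m$ in $\Omega_0$, for all $m\le M$ at once. The medium is regular by Lemma~\ref{lem:regular}.

Fix $m$, and take $O=D$ and $\gamma_j=c_f^2\hat g_m^j$ for $j\in I_m$. Let $U_j$ be the current solutions. The real and imaginary parts of $\hat u_m^j-U_j$ belong to $\mathcal S$. For each $j\in I_m$ we apply Proposition~\ref{prop:tuning} to two of the rings. For the first, $h$ is the real part and $z$ is the $j$th unit vector. For the second, $h$ is the imaginary part and $z$ is $i$ times that vector. After these steps, the solutions for all $j\in I_m$ are as close to $\hat u_m^j$ in $H^1(D)$ as we wish. By \eqref{eq:compatible}, the same is true for $j\notin I_m$.

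We do this for $m=1,\dots,M$ in turn. By (S), each change can be taken so small that the approximations already achieved are kept. In the end no ring is idle, so $L_1^A,\dots,L_M^A$ are invertible. Proposition~\ref{prop:realize}, with $\theta=1/2$ in the rings, provides the lens. The last assertion follows from the definition of $S_{\Omega_l}$.
\end{proof}

\begin{corollary}\label{cor:cost}
Let $d=3$ and $g\ne0$, and suppose that $\Omega_0$ contains a cube of side $Kc_f/\omega$. Let $\mathcal W$ be the closure in $L^2((0,T_0)\times D)$ of the waves in $D$ whose frequencies are present in $g$. Then
\[
\sup_{\Omega_l}\|S_{\Omega_l}g\|_{L^2((0,T_0)\times D)}=\infty,\qquad\inf_{\Omega_l}J_0(\Omega_l)=T_0^{-1}\operatorname{dist}(u_d,\mathcal W)^2 .
\]
The targets $u_d$ for which the infimum is attained form a meagre subset of $L^2((0,T_0)\times D)$.
\end{corollary}
\begin{proof}
The responses are dense in $\mathcal W$, which gives both formulas. The infimum is attained only if the orthogonal projection of $u_d$ onto $\mathcal W$ is a response. Every response is a wave in a fixed neighborhood of $\overline D$. By interior estimates, the responses therefore lie in a countable union of compact subsets of $\mathcal W$. As $\mathcal W$ has infinite dimension, the preimages of these sets under the projection are closed and nowhere dense.
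\end{proof}

\subsection{Harmonics generated by the nonlinearity}
For a pure tone, the higher harmonics are created throughout the medium by the lower ones. They too are under the control of the lens.

\begin{theorem}\label{thm:harmonics}
Let $d=3$ and $k_l\ne k_f$, and suppose that $\Omega_0$ contains a cube of side $Kc_f/\omega$. Let $g\ne0$ be a pure tone and $M\ge1$. Let $h_1,\dots,h_M\in H^1(D)$ satisfy
\begin{equation}\label{eq:local}
c_f^2\Delta h_m+m^2\omega^2h_m=m^2\omega^2k_f\sum_{j=1}^{m-1}h_jh_{m-j}\quad\text{in }D .
\end{equation}
Then for every $\varepsilon>0$ there is a lens, diffeomorphic to a ball, for which the limits $U_m=\lim_{\beta\to0}\lim_{a\to0}a^{-m}\hat u_m$ satisfy $\|U_m-h_m\|_{H^1(D)}<\varepsilon$ for $m=1,\dots,M$.
\end{theorem}

Condition \eqref{eq:local} is necessary by \eqref{eq:hierarchy}. It leaves a free solution of the Helmholtz equation at each order. For example, one may take $h_1=\dots=h_{M-1}=0$ and any such solution for $h_M$.

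Proposition~\ref{prop:tuning} does not apply for $m\ge2$, because the nonlinear source acts on the modes directly. We use this to our advantage. The lower harmonics will be steered inside the two rings of order $m$ so that they drive these rings with different phases.

\begin{proof}
Place two idle rings of each order $m\le M$. Let $O_m$ be the union of $D$ and the cells of order greater than $m$.

\emph{Step 1: targets in the cells.} Let $Q$ be the cell of a ring of order $m\ge2$, with mode $\varphi$. For $1\le j<m$ consider
\begin{equation}\label{eq:cell}
\dv(A\nabla v)+j^2\omega^2v=F\ \text{ in }Q,\qquad\partial_nv+iv=\gamma\ \text{ on }\partial Q .
\end{equation}
The proof of Lemma~\ref{lem:regular}, with $Q$ in place of $\Omega$, shows that the kernel is trivial. So the problem is well-posed in $H^1(Q)$ for square integrable data. The same holds with $D$ in place of $Q$, for every $j$.

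Taking $F=0$, $\gamma\ne0$ and then a real or imaginary part, we get a real solution $v_j\ne0$ of the homogeneous equation in $Q$. If $v_j$ vanished on an open subset of the ring, it would vanish in the ring by \cite{Aronszajn}, and then in $Q$ by analyticity. Hence $v_1v_{m-1}\varphi$ is nonzero on a set of positive measure. Since $k_l\ne k_f$, we can choose a measurable $\theta$ on the ring, with $|\theta-\frac12|\le\varepsilon_0$, such that $k=\theta k_l+(1-\theta)k_f$ satisfies
\begin{equation}\label{eq:overlap}
\int k\,v_1v_{m-1}\varphi\ne0 .
\end{equation}
On the rings of order one we take $\theta=1/2$. This fixes $k$ in $\Omega$.

In $Q$ put $h_1=v_1$, and use \eqref{eq:cell} to find $h_2,\dots,h_{m-1}\in H^1(Q)$ with
\begin{equation}\label{eq:localA}
\dv(A\nabla h_j)+j^2\omega^2h_j=j^2\omega^2k\sum_{n=1}^{j-1}h_nh_{j-n}.
\end{equation}
Define
\[
p_Q=-m^2\omega^2\int k\sum_{j=1}^{m-1}h_jh_{m-j}\,\varphi .
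\]
If $m=2$, then $p_Q\ne0$ by \eqref{eq:overlap}. If $m\ge3$, we achieve $p_Q\ne0$ by adding a multiple of $v_{m-1}$ to $h_{m-1}$, again by \eqref{eq:overlap}. Replacing each $h_j$ by $e^{ij\alpha}h_j$ in $Q$ preserves \eqref{eq:localA} and multiplies $p_Q$ by $e^{im\alpha}$. We may therefore assume that $p_Q$ is real for one cell of order $m$ and purely imaginary for the other. Now each $h_j$ is defined on $O_j$ and solves \eqref{eq:localA} there.

\emph{Step 2: induction on the order.} We claim that for every $m\le M$ and $\varepsilon>0$ the rings of orders up to $m$ can be tuned, with the others left idle, so that the medium is regular and the solutions of \eqref{eq:hierarchy} satisfy
\[
\|U_j-h_j\|_{H^1(O_j)}<\varepsilon,\qquad j\le m .
\]
For $m=1$ apply Proposition~\ref{prop:tuning} twice with $O=O_1$, as in the proof of Theorem~\ref{thm:main}.

Let $m\ge2$, and apply the claim for $m-1$ with a small $\varepsilon'<\varepsilon$. Let $\ell$ be the right-hand side of the equation for $U_m$ in \eqref{eq:hierarchy}. Let $\varphi_1,\varphi_2$ be the modes of order $m$, and put $p_r=\ell(\varphi_r)$. Since $H^1$ embeds in $L^4$, the numbers $p_r$ differ by $O(\varepsilon')$ from the two numbers $p_Q$. For small $\varepsilon'$ they are linearly independent over $\R$. By \eqref{eq:cell} there is also $e\in H^1(O_m)$ with
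\[
\dv(A\nabla e)+m^2\omega^2e=m^2\omega^2k\sum_{j=1}^{m-1}(U_jU_{m-j}-h_jh_{m-j}),\qquad\|e\|_{H^1(O_m)}\le C\varepsilon'.
\]
The constants do not depend on the tuning, since $A$ has not been changed in $O_{m-1}$. We fix $\varepsilon'$ so small that in addition $C\varepsilon'<\varepsilon/3$.

Take $O=O_m$ and $L=L_m^A$. Let $\mathcal F_r$ and $f_r^0=f_{B_r^0}$ be the objects of Section~\ref{sec:coupling} for the two rings. The functional $\ell-p_1f_1^0-p_2f_2^0$ annihilates $\ker L$. Let $w^0$ be its image under $R$. On $O_m$, the functions $w^0$ and $h_m+e$ solve the same equation. As $p_1,p_2$ form a real basis of $\C$, we can write
\[
w^0-h_m-e=p_1h^{(1)}+p_2h^{(2)}\quad\text{on }O_m,\qquad h^{(1)},h^{(2)}\in\mathcal S .
\]
By Lemma~\ref{lem:runge}(i) there are $f_r'\in\mathcal F_r$ with $Rf_r'$ arbitrarily close to $h^{(r)}$ in $H^1(O_m)$. Write $f_r=f_r^0+f_r'=f_{B_r}$. We can thus arrange that
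\[
w^*=R(\ell-p_1f_1-p_2f_2)\quad\text{satisfies}\quad\|w^*-h_m\|_{H^1(O_m)}<2\varepsilon/3 .
\]

Now let $\tilde A=A+\eta(B_1+B_2)$. For $w,v\in X_0$ and $\zeta,\xi\in\C^2$,
\begin{multline*}
L_m^{\tilde A}\Bigl(w+\eta^{-1}\sum_r\zeta_r\varphi_r,\ v+\sum_r\xi_r\varphi_r\Bigr)\\
=L(w,v)+\sum_r\zeta_rf_r(v)+\sum_r\zeta_r\xi_r+O(\eta).
\end{multline*}
By (S), the lower harmonics depend continuously on $\eta$ in $H^1$. So the right-hand side of the equation for $U_m$ converges in norm to $\ell(v)+\sum_r\xi_rp_r$. The limiting system is triangular and invertible, with solution $\zeta_r=p_r$ and $w=w^*$. For small $\eta$ it follows that $L_m^{\tilde A}$ is invertible and $\|U_m-h_m\|_{H^1(O_m)}<\varepsilon$. By (S), $\tilde A$ is regular and the bounds for $j<m$ persist. This proves the claim.

For $m=M$ no ring is idle, and Proposition~\ref{prop:realize} completes the proof.
\end{proof}

\subsection{The role of dimension and size}
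Finally we show that the hypotheses of Theorem~\ref{thm:main} cannot be dropped.

\begin{theorem}\label{thm:limits}
\textup{(i)} Let $d=2$. For every excitation $g$, the responses of all lenses form a bounded set in $C([0,T_0];H^1(\Omega))$.

\textup{(ii)} Let $d=3$. Suppose that the conclusion of Theorem~\ref{thm:main} holds for some pure tones $g^1,\dots,g^N$ and all $N$-tuples of waves in $D$ of frequency $\omega$. Then
\[
N\le\frac{(5/3)^{3/2}}{6\pi^2}\,|\Omega_0|\Bigl(\frac{\omega}{c_{\min}}\Bigr)^3 .
\]
\end{theorem}
\begin{proof}
(i) Otherwise there are $m$ and a sequence of lenses for which the inverses of $L_m^{A_n}$ have norms tending to infinity. A subsequence $H$-converges to a medium $A$. By (UC), every $U\in\ker L_m^A$ vanishes on an open set. In the plane, uniformly elliptic equations in divergence form with bounded measurable coefficients have the unique continuation property \cite{Alessandrini}. Hence $L_m^A$ is injective, as also noted in \cite{GS}. This contradicts Lemma~\ref{lem:H}(ii).

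(ii) Choose solutions $h_1,\dots,h_N\in H^1(D)$ of $c_f^2\Delta h+\omega^2h=0$ that are orthonormal in $L^2(D)$. For each $n$ take a lens, with medium $A_n$, whose first harmonics satisfy $\|U_j^n-nh_j\|_{L^2(D)}\le1$. Then
\[
\Bigl\|\sum_jp_jU_j^n\Bigr\|_{L^2(\Omega)}\ge(n-\sqrt N)\,|p|,\qquad p\in\C^N .
\]
For large $n$, the span of the $U_j^n$ therefore has an $L^2(\Omega)$-orthonormal basis $W_1^n,\dots,W_N^n$ with $L_1^{A_n}W_j^n\to0$. By \eqref{eq:garding} these functions are bounded in $H^1$.

Along a subsequence, $A_n$ $H$-converges to some $A$. By Lemma~\ref{lem:H}(i), we may assume that the $W_j^n$ converge in $L^2$ to $N$ orthonormal elements of $\ker L_1^A$. By (UC) and analyticity these vanish in $\Omega\setminus\overline\Omega_0$, so they lie in $H_0^1(\Omega_0)$. On their span we have $c_{\min}^2\|\nabla W\|_{L^2}^2\le\omega^2\|W\|_{L^2}^2$. The $N$th Dirichlet eigenvalue of the Laplacian in $\Omega_0$ is thus at most $\omega^2/c_{\min}^2$. By the Li--Yau inequality \cite{LY}, it is at least $\frac35(6\pi^2N/|\Omega_0|)^{2/3}$.
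\end{proof}

For large $\omega$, the region $\Omega_0$ contains at least $\frac12|\Omega_0|(\omega/(Kc_f))^3$ disjoint cubes of side $Kc_f/\omega$. The largest number of sources whose focal fields can be assigned freely by one lens is therefore of exact order $|\Omega_0|\,\omega^3$ in three dimensions. In two dimensions it is zero.

\section{Conclusion and outlook}
We have described the closure of the set of focal fields that a three-dimensional lens of given material can produce from a periodic source, in the regime of small amplitude and small diffusivity. Above a fixed size in wavelengths, only the equations in the focal region and the frequency content of the source constrain the design. In this regime the focal pressure cannot be maximized without a further constraint, and separating the lens from the focal region does not make the tracking problem well-posed. Computations in two dimensions cannot reveal the unbounded gain.

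The results are statements about existence. The lenses have fine structure and rely on narrow resonances, and the pressure inside them is far larger than in $D$. We have not estimated $K$, or the rate at which $\beta_0$ and $a_0$ decrease with the accuracy. It remains open what can be achieved at a fixed diffusivity, under a bound on the internal pressure, or at amplitudes that lead to shocks.

\end{document}
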